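# Graphical model selection with latent variables at vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latent variable graphical models are often fitted with an $\ell_1$ plus trace penalty, and existing guarantees place the penalty level above the noise. We ask what happens when that level is sent to zero with the ratio of the two penalties fixed. The fit then reproduces the dense sample precision matrix, and its "low-rank" part has almost full rank. We prove that its sparse part can nevertheless have exactly the true signed support, without any thresholding. For weakly dependent models of bounded degree and $p/n$ in any compact subset of $(0,1)$, we give a deterministic criterion that separates success from failure, and we compute the estimator entry by entry. The result covers the D-trace and likelihood losses and allows strong, non-Gaussian latent factors. The proof rests on an entrywise law for the solution of a random semidefinite program.

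**Keywords and phrases:** D-trace loss, interpolation, latent variable, model selection consistency, random semidefinite program.

## 1. Introduction

Support recovery by an $\ell_1$ penalty normally requires the penalty to dominate the noise (Ravikumar et al., 2011; Zhang and Zou, 2014). When $n>p$ and the penalty tends to zero, the graphical lasso and the penalized D-trace estimator converge to the inverse sample covariance matrix, whose graph is complete.

To account for hidden variables, Chandrasekaran et al. (2012) wrote the precision matrix as a sparse matrix $S$ minus a positive semidefinite matrix $L$, and added $\lambda(\gamma\|S\|_1+\operatorname{tr}L)$ to the negative log-likelihood. Wu et al. (2017) replaced the likelihood by the D-trace loss, obtaining the LVD estimator, and allowed non-Gaussian latent variables. Both analyses take $\lambda$ at least of order $\sqrt{p/n}$, so that the trace penalty keeps the noise out of $L$. Other methods select the graph by thresholding a penalized estimate (Ren and Zhou, 2012; Wang and Allen, 2021).

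The experiments of Wu et al. (2017) suggest that keeping the noise out of $L$ may be unnecessary. They fix $\gamma$ and compute solutions along a decreasing sequence of $\lambda$. In their Table 4 there are two latent variables, yet the graph is recovered better when the fitted rank is about ten than when it is about three. This raises a natural question: *which graph lies at the end of the path, where $\lambda=0$ and the fit interpolates the data?*

In this paper we show that it can be the true graph. With probability tending to one, all of the order $p^2$ null entries are estimated as exact zeros and every edge has the correct sign, although $L$ has rank $p-o(p)$. This is possible at every fixed ratio $n/p>1$. Under weak dependence we characterize when it happens, up to a boundary case. To our knowledge, exact graph recovery by an interpolating decomposition of a noisy matrix has not been established before.

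Section 2 defines the estimator and discusses related work. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendices.

## 2. Methodology

### 2.1. Notation

For a matrix $A$, we write $\|A\|_\infty$ and $\|A\|_1$ for the entrywise norms, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|A\|_{\ell_\infty}$ for the largest absolute row sum. Let $\langle A,A'\rangle=\operatorname{tr}(A^TA')$ and $\tau(A)=\operatorname{tr}(A)/p$. A scalar added to a matrix stands for that multiple of $I$.

### 2.2. The interpolating procedure

Following Wu et al. (2017), we observe $n$ independent copies of

$$Y=BX+\varepsilon\in\mathbb R^p,\qquad \varepsilon\sim N(0,\Sigma^*),\qquad S^*=(\Sigma^*)^{-1}.$$

Here $X\in\mathbb R^r$ is independent of $\varepsilon$ and satisfies $\mathsf EXX^T=I$. The graph of $S^*$ has maximum degree at most $d$. Let $\Omega$ be the space of symmetric matrices supported on $\operatorname{supp}(S^*)$, and let $\mathcal P_\Omega$ be the projection onto it.

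With $\Sigma_n$ the sample second moment matrix, consider

$$\min_{S,L}\ \operatorname{Loss}(S-L)+\lambda(\gamma\|S\|_1+\operatorname{tr}L)\quad\text{subject to } S-L\succ0,\ L\succeq0. \tag{2.1}$$

The loss is either $\frac12\operatorname{tr}(R\Sigma_nR)-\operatorname{tr}R$ or $\operatorname{tr}(R\Sigma_n)-\log\det R$. For $\lambda=0$, we take (2.1) to mean the common limiting problem

$$\min_{S,L}\ \gamma\|S\|_1+\operatorname{tr}L\quad\text{subject to } S-L=\Sigma_n^{-1},\ L\succeq0. \tag{2.2}$$

At any minimizer $(\hat S,\hat L)$ there is a symmetric $Z\in\partial\|\hat S\|_1$ with $I+\gamma Z\succeq0$ and $\langle I+\gamma Z,\hat L\rangle=0$. When $\lambda>0$, the gradient of the loss equals $-\lambda\gamma Z$. Put

$$\alpha=\frac{\gamma}{1+\gamma},\qquad \hat V=\frac{I+\gamma Z}{1+\gamma}.$$

Since $\hat S$ has positive diagonal, $\hat V$ is a correlation matrix, and for $i\ne j$,

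$$|\hat V_{ij}|\le\alpha,\qquad \hat V_{ij}=\alpha\operatorname{sign}(\hat S_{ij})\ \text{ if }\hat S_{ij}\neq0,\qquad \langle\hat V,\hat L\rangle=0. \tag{2.3}$$

Thus false edges are excluded if $|\hat V_{ij}|<\alpha$ at every non-edge.

### 2.3. Relations to other methods

#### 2.3.1. Noiseless decomposition and interpolation

Programs like (2.2) were designed for noiseless input (Chandrasekaran et al., 2011). With $S$ restricted to be diagonal, (2.2) is a form of minimum trace factor analysis, whose dual is a program over correlation matrices (Saunderson et al., 2012). On noisy input, that method returns a rank growing linearly in $p$; see Li and Shkolnik (2024). Our result shows that such a failure of the rank is compatible with exact recovery of the graph.

Interpolating estimators can have small prediction error (Bartlett et al., 2020) or estimation error (Wojtaszczyk, 2010). Basis pursuit can also select variables after aggregation and thresholding (Descloux and Sardy, 2021). Here the interpolator itself has the correct support.

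#### 2.3.2. Random semidefinite programs

For Max-Cut type programs with random costs, Montanari and Sen (2016) determined the optimal value, and Javanmard et al. (2016) gave non-rigorous cavity predictions. Recent work studies the rank of the solution and the empirical law of the dual variables (Bhardwaj and Narayanan, 2026; arXiv:2612.48601). Graph recovery needs simultaneous control of every entry of the solution, for an inverse Wishart cost and with constraints on the edges of a graph. Appendix B provides this. Our comparison matrix in Lemma B.1(b) follows the idea, used by Montanari and Sen and by Bhardwaj and Narayanan, of building a nearly feasible point from eigenvectors at the spectral edge.

## 3. Theoretical analysis

### 3.1. Conditions

Let $\rho=\|S^*-I\|_\infty$, $k=d+1$ and $h=\gamma+\rho$. We let $p\to\infty$ under the following conditions.

**(A1)** The numbers $d$, $r$ and $\gamma>0$ are fixed, and $y=p/(n-r)$ stays in a compact subset of $(0,1)$.

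**(A2)** For a fixed $K$, we have $\|B\|_2\le p^K$, and $\|x\|_\infty\le K\sqrt{\log p/p}\,\|x\|_2$ for all $x$ in the column space of $B$.

**(A3)** $kh\le c_0$, where $c_0$ is a sufficiently small absolute constant.

Condition (A2) allows $B=0$. With high probability it also holds for the order-one random loadings simulated by Wu et al. (2017).

Let $H\in\Omega$ have unit diagonal and off-diagonal entries $\alpha\operatorname{sign}(S^*_{ij})$.

**Lemma 3.1.** *Under (A3), there is a unique positive definite $T\in\Omega$ such that*

$$V_0:=T^{-1}S^*T^{-1}\quad\text{satisfies}\quad\mathcal P_\Omega V_0=H. \tag{3.1}$$

*With $E=S^*-I$ and $A=H-I$, we have entrywise, with absolute constants,*

$$T=I+\tfrac12(E-A)+O(kh^2),$$

$$(V_0)_{ij}=\tfrac14(3A^2-E^2-AE-EA)_{ij}+O(k^2h^3)\quad\text{if }S^*_{ij}=0.$$

Define $\beta>0$, $g$ and $S_0$ by

$$y\,\tau[(I+\beta S^*T^{-1})^2]=1,\qquad g=1-y\,\tau(I+\beta S^*T^{-1}),\qquad S_0=g^{-1}(S^*+T/\beta). \tag{3.2}$$

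The root $\beta$ exists and is unique because $y<1$ and $S^*T^{-1}$ has positive eigenvalues. The quantity that decides recovery is

$$\nu=\min\Big\{\min_{S^*_{ij}=0}\big(\alpha-|(V_0)_{ij}|\big),\ \min_{i\ne j,\ S^*_{ij}\ne0}\operatorname{sign}(S^*_{ij})\,(S_0)_{ij}\Big\}.$$

Its first part plays the role of an irrepresentability condition, and its second that of a minimum signal condition. Neither involves the loss, the loadings or the distribution of $X$.

### 3.2. Model selection consistency

**Theorem 3.1 (Model selection at vanishing regularization).** *Under (A1)–(A3) there are constants $c_1,C_1,C>0$ such that, with probability tending to one, the following holds for both losses, every $\lambda\in[0,p^{-C_1}]$ and every minimizer of (2.1).*

*(i) If $\liminf\nu>0$, then*

$$\operatorname{sign}(\hat S)=\operatorname{sign}(S^*),\qquad \|\hat S-S_0\|_\infty+\|\hat V-V_0\|_\infty\le Cp^{-c_1},\qquad \operatorname{rank}(\hat L)\ge p-Cp^{1-c_1}.$$

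*(ii) If $\limsup\nu<0$, then $\operatorname{sign}(\hat S)\neq\operatorname{sign}(S^*)$.*

The proof is given in Appendix B. Let $\theta$ be the smallest magnitude of a nonzero off-diagonal entry of $S^*$.

**Corollary 3.1.** *There is an absolute constant $c>0$ such that the conclusion of part (i) holds under (A1), (A2) and*

$$(d+1)(\gamma+\rho)^2\le c\gamma,\qquad \theta\ge2\gamma\sqrt y.$$

For example, let $S^*$ have unit diagonal and edge weights $\pm\rho$, with $(d+1)\rho$ small. Then (2.2) with $\gamma=\rho/2$ recovers any such graph from $n=1.01p$ observations as $p\to\infty$. Failure also occurs. For a path with small edge weight $\rho$, Lemma 3.1 gives $(V_0)_{i,i+2}=(3\alpha^2-2\alpha\rho-\rho^2)/4+O(h^3)$, so part (ii) applies when $\gamma\le\rho^2/5$.

Table 1 compares the requirements with those of Wu et al. (2017), treating their operator constants as of order one.

*Table 1. Requirements for sign recovery. Here $L^*=S^*-\Sigma_Y^{-1}$ and $\Sigma_Y=\mathsf EYY^T$.*

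| | Wu et al., Theorem 4.1 | Corollary 3.1 |
|---|---|---|
| Penalty level | $\lambda\asymp\gamma^{-1}\sqrt{p/n}$ | $0\le\lambda\le p^{-C_1}$ |
| Sample size | $n\gtrsim p\gamma^{-2}\operatorname{cond}(\Sigma_Y)^2$ | any fixed $n/p>1$ |
| Smallest edge | $\theta\gtrsim\sqrt{p/n}$ | $\theta\gtrsim\gamma\sqrt{p/n}$ |
| Nonzero eigenvalues of $L^*$ | $\gtrsim\lambda$ | no lower bound |
| Dependence | irrepresentability | $(d+1)(\gamma+\rho)^2\le c\gamma$ |

**Remark 3.1.** The noise supplies the missing regularization. On an edge, Lemma 3.1 and (3.2) give

$$(S_0)_{ij}=\frac{1+2\beta}{2\beta g}\operatorname{sign}(S^*_{ij})\Big(|S^*_{ij}|-\frac{\alpha+O(kh^2)}{1+2\beta}\Big).$$

By (A.2) below, the edges are shrunk by about $\gamma\sqrt y/(2-\sqrt y)$ even though $\lambda=0$.

**Remark 3.2.** High dimension is essential. Fix $p\ge2$, let $n\to\infty$, and take $S^*=I$, $B=0$ and $\lambda=0$. If $\hat S$ is diagonal, then $\hat V$ maximizes $\langle V,\Sigma_n^{-1}\rangle$ over all correlation matrices. This contradicts $|\hat V_{ij}|\le\alpha$ whenever $(1-\alpha)|(\Sigma_n^{-1})_{12}|$ exceeds $\alpha$ times the sum of the other absolute entries above the diagonal. By the central limit theorem, that event has positive limiting probability.

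## 4. Conclusion

The $\ell_1$ plus trace estimator can select the correct graph while fitting all of the noise. In this regime, sparsity is controlled by the ratio $\gamma$ and requires no lower bound on $\lambda$.

The result has several limits. It assumes Gaussian errors, $n\asymp p$ and weak dependence, and we have not made $c_0$ explicit. It is asymptotic and is not accompanied by simulations. It concerns the graph: $\hat S$ has the bias given by (3.2), and $\hat L$ does not estimate $L^*$. It makes no claim for $n<p$, where thresholding methods apply. Finally, the range between $p^{-C_1}$ and the classical choice of $\lambda$ remains open.

## Appendix A: Deterministic estimates

**Proof of Lemma 3.1.** Let $\Delta\in\Omega$ with $\|\Delta\|_\infty\le h$. A product of $m$ factors equal to $\Delta$ or $E$ has entries bounded by $k^{m-1}h^m$. The Neumann series therefore gives

$$(I+\Delta)^{-1}S^*(I+\Delta)^{-1}=I+E-2\Delta+\operatorname{Rem}(\Delta),$$

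$$\operatorname{Rem}(\Delta)=3\Delta^2-\Delta E-E\Delta+O(k^2h^3).$$

In the entrywise norm, $\operatorname{Rem}$ is $O(kh^2)$ and has Lipschitz constant $O(kh)$. Hence $\Delta\mapsto\frac12(E-A+\mathcal P_\Omega\operatorname{Rem}(\Delta))$ is a contraction of this ball. Its fixed point gives $T=I+\Delta$ and both expansions. Uniqueness holds because (3.1) is the stationarity condition of the strictly convex function $\langle H,T\rangle+\operatorname{tr}(S^*T^{-1})$. ∎

We record some consequences. Put $s=\sqrt y$, $\psi_0=(1-s)^2$, and

$$J=s(I+\beta S^{*1/2}T^{-1}S^{*1/2}),\qquad \Psi_0=S^{*1/2}S_0^{-1}S^{*1/2},\qquad\Gamma=g-\Psi_0.$$

Then (3.2) gives

$$\tau(J^2)=1,\qquad g=1-s\tau(J)\ge1-s,\qquad \Gamma=gsJ^{-1}\succ0. \tag{A.1}$$

By power series expansion, $S^{*\pm1/2}$, $T^{-1}$ and $V_0$ equal $I+O(c_0)$ in $\|\cdot\|_{\ell_\infty}$. The first equation of (A.1) then gives successively, in that norm and with absolute constants,

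$$s\beta=(1-s)(1+O(c_0)),\qquad J=I+O(c_0(1-s)),\qquad \Psi_0=g(I-sJ^{-1})=\psi_0(I+O(c_0s)). \tag{A.2}$$

**Proof of Corollary 3.1.** Since $kh\le c\gamma/h\le c$, condition (A3) holds. At non-edges, $|(V_0)_{ij}|=O(kh^2)\le\alpha/2$. By (A.2), $1+2\beta\ge1/s$. Hence on edges,

$$2\beta g\operatorname{sign}(S^*_{ij})(S_0)_{ij}\ge\theta/s-\alpha-O(kh^2)\ge\gamma/2.$$

Thus $\liminf\nu>0$. ∎

## Appendix B: Proof of Theorem 3.1

From now on, $c$ and $C$ may depend on the fixed quantities in (A1)–(A2). *High probability* means probability tending to one. *Overwhelming probability* means $1-O(p^{-m})$ for every $m$. Let $N=n-r$. We use three known results.

**(F1)** (Gordon's inequality; Thrampoulidis et al., 2015, Theorem 3.) Let $\mathbf Z\in\mathbb R^{N\times p}$, $h_1\in\mathbb R^N$ and $h_2\in\mathbb R^p$ be independent and standard Gaussian. For continuous $\vartheta$ and real $a$, with minima over unit vectors $f$,

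$$\mathsf P\big(\min\{\|\mathbf Zf\|_2+\vartheta(f)\}<a\big)\le2\,\mathsf P\big(\min\{\|h_1\|_2+h_2^Tf+\vartheta(f)\}\le a\big).$$

**(F2)** (Hachem et al., 2013, Theorem 1.1, with the uniqueness statement of Silverstein and Bai, 1995.) Let $NQ$ be Wishart with $N$ degrees of freedom and covariance $c\preceq D\preceq C$. Suppose that $u$ and $z=u-yu\,\tau[D(D-u)^{-1}]$ lie in the upper half-plane, with $z$ bounded. Then for deterministic unit vectors $a,b$,

$$\mathsf E\,\big|a^T\{z(Q-z)^{-1}-u(D-u)^{-1}\}b\big|^2\le Cp^{-1}(\operatorname{Im}z)^{-C}.$$

**(F3)** (Bloemendal et al., 2014, Theorems 2.5 and 2.10, Remark 2.7.) If $D=I$, then with overwhelming probability the spectrum of $Q$ is within $o(1)$ of $[(1-s)^2,(1+s)^2]$. Moreover, for each $\epsilon>0$, deterministic unit $a,b$, and bounded $z$ at a fixed distance from this interval and from zero, with overwhelming probability

$$|a^T(Q-z)^{-1}b-m(z)a^Tb|\le p^{-1/2+\epsilon}.$$

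Here $m$ is the Marchenko–Pastur Stieltjes transform, which solves $m=(1-y-z-yzm)^{-1}$.

**Reduction.** Condition on the latent variables, and rotate the $n$ observations so that the last $N$ have no latent component. This gives

$$\Sigma_n=\tfrac Nn(\Sigma_\varepsilon+FF^T),$$

where $N\Sigma_\varepsilon$ is Wishart with $N$ degrees of freedom and covariance $\Sigma^*$, independent of $F\in\mathbb R^{p\times r}$.

With high probability $\|F\|_2\le p^{K+1}$. Also with high probability, for every unit $u$ we can write $Fu=b+e$, where $b\in\operatorname{col}(B)$ and the Gaussian part $e$ satisfies

$$\|e\|_2\le C,\qquad\|e\|_\infty\le C\sqrt{\log p/p},\qquad\operatorname{dist}(e,\operatorname{col}B)\ge c.$$

Then $\|Fu\|_2\ge c$ and $\|b\|_2\le C\|Fu\|_2$, so $\operatorname{col}(F)$ inherits the incoherence in (A2). We condition on such an $F$. Put

$$\Theta=(\Sigma_\varepsilon+FF^T)^{-1},\quad L_0=S_0-\Theta,\quad W=S^{*1/2}\Sigma_\varepsilon S^{*1/2},\quad Q=S_0^{1/2}\Sigma_\varepsilon S_0^{1/2},\quad\tilde F=S^{*1/2}F.$$

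The orthogonal projection $P$ onto $\operatorname{col}(\tilde F)$ satisfies

$$\max_i\|Pe_i\|_2\le C\sqrt{\log p/p}. \tag{B.1}$$

Let $\delta=p^{-c_1}$ and $\kappa=\delta^{20}$, where $c_1\le1/60$ is small. Let $t=p^{-C_1}$, where $C_1\ge5$ is chosen in Step 5. We study the auxiliary problem

$$\bar S=\arg\min_{S\in\mathcal B,\ S\succ\Theta}\ \langle H,S\rangle-t\log\det(S-\Theta),\qquad \mathcal B=\{S\in\Omega:\|S-S_0\|_\infty\le\delta\}, \tag{B.2}$$

and set $\bar V=t(\bar S-\Theta)^{-1}$ and $\Xi=\bar S-S_0$.

The proof has five steps. Step 1 describes the bottom of the spectrum of $L_0$. Step 2 shows that $\|\bar V\|_2=o(p)$. Step 3 derives an approximate matrix equation for $\bar V$. Step 4 solves it and shows that the box constraint is inactive. Step 5 passes to (2.1).

### Step 1. The spectral edge

Define $\ell(x)=p^{-1/2}\|x\|_1-\sqrt{2/\pi}\,\|x\|_2$.

**Lemma B.1.** *With high probability:*

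*(a) $x^TL_0x\ge c\,\ell(x)^2-Cp^{-1/3}\|x\|_2^2$ for all $x$, and $Q\succeq1-Cp^{-1/3}$.*

*(b) There is $V_1\succeq0$ with $\langle V_1,L_0\rangle\le C\kappa p$ and $\|\mathcal P_\Omega V_1-H\|_1\le C\kappa p$.*

*(c) For any fixed $C'$, the matrix $Q$ has $O(\delta p)$ eigenvalues within $C'\delta$ of $1$.*

*Proof.* (a) Write $W=\mathbf Z^T\mathbf Z/N$, $K_0=S_0^{-1}S^{*1/2}$ and $f_0=-g\Gamma^{-1}h_2/\sqrt N$. By (A.1), $\mathsf Ef_0^T\Gamma f_0=g(1-g)$. Since $K_0\Gamma^{-1}=\beta T^{-1}S^{*1/2}$, the vector $K_0f_0$ has covariance $g^2\beta^2V_0/N$, whose diagonal is constant. Gaussian concentration shows that

$$f_0^T\Gamma f_0-g(1-g),\qquad \ell(K_0f_0),\qquad \|h_1\|_2/\sqrt N-1$$

are all $O(p^{-1/2}\log p)$ with high probability. Using $\sqrt a\le(a+g^2)/(2g)$ and completing the square, we obtain for all unit $f$

$$\frac{\|h_1\|_2+h_2^Tf}{\sqrt N}-\sqrt{f^T\Psi_0f}\ \ge\ \frac{(f-f_0)^T\Gamma(f-f_0)}{2g}-O\Big(\frac{\log p}{\sqrt p}\Big)\ >\ c\,\ell(K_0f)^2-p^{-1/3}.$$

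By (F1), the last expression is also a lower bound for $\sqrt{f^TWf}-\sqrt{f^T\Psi_0f}$ with high probability. Multiply by the sum of the two square roots, and put $x=K_0f$. This gives

$$x^TS_0^{1/2}(Q-I)S_0^{1/2}x\ge c\,\ell(x)^2-Cp^{-1/3}\|x\|_2^2.$$

In particular $1-Cp^{-1/3}\preceq Q\preceq C$, so $I-Q^{-1}\succeq c(Q-I)-Cp^{-1/3}$. The claim follows from

$$L_0\succeq S_0-\Sigma_\varepsilon^{-1}=S_0^{1/2}(I-Q^{-1})S_0^{1/2}. \tag{B.3}$$

(b) Apply (F2) with $D=S_0^{1/2}\Sigma^*S_0^{1/2}$, which is similar to $\Psi_0^{-1}$. At $u_0=1/g$, (A.1) gives

$$z(u_0)=1,\qquad z'(u_0)=1-\tau(J^2)=0,\qquad z''(u_0)=-2y\,\tau[D^2(D-u_0)^{-3}]\le-c.$$

For $u=u_0+\kappa e^{3\pi i/4}$ we therefore have $|z-1|\asymp\operatorname{Im}z\asymp\kappa^2$. Define

$$V_1=\frac{S_0^{-1/2}\operatorname{Im}[z(Q-z)^{-1}]\,S_0^{-1/2}}{g^2\beta^2\operatorname{Im}u}.$$

This matrix is positive semidefinite because $\operatorname{Im}[z(Q-z)^{-1}]=Q\operatorname{Im}(Q-z)^{-1}$. Its deterministic counterpart in (F2) equals, up to $O(\kappa)$ in spectral norm,

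$$(g\beta)^{-2}(S_0-u_0S^*)^{-1}S^*(S_0-u_0S^*)^{-1}=V_0.$$

For small $c_1$, (F2) and Markov's inequality give $\|\mathcal P_\Omega V_1-H\|_1\le C\kappa p$ and $|\tau[(Q-z)^{-1}]|\le C$. Consequently,

$$\langle V_1,S_0-\Sigma_\varepsilon^{-1}\rangle=\frac{\operatorname{Im}[(z-1)\operatorname{tr}(Q-z)^{-1}]}{g^2\beta^2\operatorname{Im}u}=O(\kappa p).$$

The matrix $\Sigma_\varepsilon^{-1}-\Theta$ has rank at most $r$ and bounded norm. It contributes at most $C\|V_1\|_2\le C\kappa^{-3}\le C\kappa p$.

(c) Repeat the argument with $\sqrt\delta$ in place of $\kappa$. Each eigenvalue in question contributes at least $c/\delta$ to $\operatorname{Im}\operatorname{tr}(Q-z)^{-1}=O(p)$. ∎

### Step 2. The matrix $\bar V$ has no large eigenvalue

By Lemma B.1(a), $S_0+\delta I$ is feasible in (B.2). The optimality conditions are

$$(\bar V-H)_{ij}\,\Xi_{ij}=\delta\,|(\bar V-H)_{ij}|\qquad\text{on }\operatorname{supp}(S^*). \tag{B.4}$$

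Put $\Delta_V=\|\mathcal P_\Omega\bar V-H\|_1$. Subtracting $\langle V_1,\bar S-\Theta\rangle\ge0$ from $\langle\bar V,\bar S-\Theta\rangle=tp$ and using (B.4) yields

$$\langle\bar V,L_0\rangle+\delta\Delta_V\le C\kappa p. \tag{B.5}$$

Given the data, draw $x\sim N(0,\bar V)$. Lemma B.1(a), the bound $\operatorname{tr}\bar V\le p+\Delta_V$ and (B.5) imply

$$\mathsf E_x\ell(x)^2\le C\delta^{20}p,\qquad \Delta_V\le C\delta^{19}p. \tag{B.6}$$

Now $\mathsf E_x\|x\|_1=\sqrt{2/\pi}\,(p+O(\Delta_V))$, so $\mathsf E_x\|x\|_2=\sqrt p\,(1+O(\delta^{10}))$. Since $\mathsf E_x\|x\|_2^2=p+O(\Delta_V)$, we get $\mathsf E_x(\|x\|_2-\sqrt p)^2\le C\delta^{10}p$. The Cauchy–Schwarz inequality then gives

$$\mathsf E_x\big|\,\|x\|_2^2-\operatorname{tr}\bar V\big|\le C\delta^5p.$$

Conditioning on the leading principal component of $x$ and applying Jensen's inequality, the left side is at least $\|\bar V\|_2\,\mathsf E|\chi_1^2-1|$. Hence

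$$\|\bar V\|_2\le C\delta^5p. \tag{B.7}$$

### Step 3. An entrywise equation

For $S\in\mathcal B$ define

$$\Psi=S^{*1/2}S^{-1}S^{*1/2},\qquad\Lambda=W+\tilde F\tilde F^T-\Psi,\qquad G=t\Lambda^{-1}.$$

Bars denote values at $\bar S$. Note that $S\succ\Theta$ is equivalent to $\Lambda\succ0$. The Woodbury identity gives

$$\bar V=t\bar S^{-1}+\bar S^{-1}S^{*1/2}\bar GS^{*1/2}\bar S^{-1}. \tag{B.8}$$

Thus $\tau(\bar G)\le C$ and $\|\bar G\|_2\le C\delta^5p$. By (A.2), for large $p$ and all $S\in\mathcal B$,

$$\|\Psi-\psi_0\|_{\ell_\infty}\le O(c_0)\,s\psi_0\le s\psi_0/8. \tag{B.9}$$

Let $\mathcal C$ be the circle $|v-\psi_0|=s\psi_0/2$. For $v$ on or inside $\mathcal C$, put

$$\zeta=1-\frac y{1-v},\qquad z=v\zeta,\qquad R_v=\zeta(W-z)^{-1}.$$

Here $|1-v|\ge s+c$ and $z=1+y-(1-v)-y/(1-v)$. So $z$ is in the range of (F3), and $\zeta m(z)=1/(1-v)$. In particular, with overwhelming probability $R_v$ is bounded and analytic on the closed disc.

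The next lemma is the key to the proof. Once $\Psi a$ is frozen, the optimizer depends on the data only through a Schur complement and one scalar. Conditioning on these leaves a whole vector of randomness on which the optimizer does not depend.

**Lemma B.2.** *Fix $v\in\mathcal C$, $\epsilon>0$, a unit vector $a$ with $\tilde F^Ta=0$, and $b\perp a$. Fix a compact convex set $\mathcal B'\subset\mathcal B$ on which $\Psi a$ is constant. Evaluate $G$ at the minimizer of (B.2) over $\mathcal B'$, with $G=0$ if there is no feasible point. Then with overwhelming probability, uniformly in these choices,*

$$\big|a^T\{(\Psi-v)R_vG-G\}b\big|\le p^{-1/2+\epsilon}\|Gb\|_2.$$

*Proof.* Choose orthonormal coordinates in which $a=e_1$, and write

$$W=\begin{pmatrix}\omega&w^T\\w&W'+ww^T/\omega\end{pmatrix},\qquad\Psi a=\begin{pmatrix}\psi\\\mu\end{pmatrix},\qquad Gb=\begin{pmatrix}x_1\\x\end{pmatrix}.$$

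Given $\omega$, we have $w\sim N(0,\omega I/N)$. The matrix $NW'$ is standard Wishart with $N-1$ degrees of freedom, independent of $(\omega,w)$. Put

$$\xi=w-\frac{\omega\mu}\psi,\qquad\chi=\frac\psi{\omega(\omega-\psi)},\qquad M=W'-\chi\xi\xi^T,\qquad R'=\zeta(W'-z)^{-1}.$$

*Invariance.* The Schur complement of $\Lambda_{11}=\omega-\psi$ in $\Lambda$ equals $M+\mu\mu^T/\psi$ plus the lower right block of $\tilde F\tilde F^T-\Psi$. Also, $\log\det(S-\Theta)$ equals $\log\det S+\log\det\Lambda$ up to a term free of $S$. Hence feasibility, the minimizer and the vector $x$ are all functions of $(M,\omega)$.

*Concentration.* We write $\approx$ for equality up to $p^{-1/2+\epsilon}$, for every $\epsilon>0$ and with overwhelming probability. For expressions linear in $Gb$, the error is multiplied by $\|Gb\|_2$. For $u,u'\in\{w,\mu\}$,

$$\omega\approx1,\quad\|w\|_2^2\approx y,\quad w^T\mu\approx0,\quad u^TR'u'\approx\frac{u^Tu'}{1-v},\quad\xi^TW'^{-1}\xi\approx\frac{\|\xi\|_2^2}{1-y}. \tag{B.10}$$

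The fourth relation is (F3). The fifth holds because $N\|\xi\|_2^2/\xi^TW'^{-1}\xi$ is chi-squared with $N-p+1$ degrees of freedom.

By (B.9) and (B.10), $\chi\|\xi\|_2^2\le s\psi_0(1+O(c_0))$. On $\mathcal C$ we have $|m(z)|^{-1}=|1-v-y|\ge\frac32s\psi_0$. Therefore $|\chi\xi^T(W'-z)^{-1}\xi|\le3/4$, and the Sherman–Morrison formula gives $\|(M-z)^{-1}\|_2\le C$.

*The conditional score.* The map $(W',w)\mapsto(M,w)$ has unit Jacobian. So, given $(M,\omega)$, the density of $w$ is proportional to $e^{-NU(w)}$, where

$$U(w)=\frac{\|w\|_2^2}{2\omega}+\frac\chi2\|\xi\|_2^2-\frac{N-p-1}{2N}\log\det(M+\chi\xi\xi^T),$$

and $U=\infty$ unless $M+\chi\xi\xi^T\succ0$. For any real $\varsigma$ and any unit vector $u$ determined by $(M,\omega)$,

$$\mathsf E\exp\{-N[U(w+\varsigma u)-U(w)]\}\le1.$$

Take $\varsigma=\pm N^{-1/2}\log p$. By Markov's inequality, both increments of $U$ exceed $-\log^2p/N$ with overwhelming probability. With overwhelming probability the Hessian of $U$ is also bounded on the segment between these points. Taylor's formula gives $|u^T\nabla U(w)|\le CN^{-1/2}\log p$.

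Apply this to the real and imaginary parts of $\phi=Mf$, where $f=(M-z)^{-1}x$. Since

$$(\omega-\psi)\nabla U=w-\mu-\frac{N-p-1}{N}\,\frac\psi\omega\,W'^{-1}\xi,$$

we obtain

$$(w-\mu)^T\phi-(1-y)\psi\,\xi^TW'^{-1}\phi\approx0. \tag{B.11}$$

*Evaluating the score.* Let $\sigma=\chi\xi^Tf$, $A_w=w^TR'x$ and $A_\mu=\mu^TR'x$. We have the exact identities

$$\zeta f=R'x+\sigma R'\xi,\qquad\phi=x+v\zeta f,\qquad\xi^TW'^{-1}\phi=\sigma(\chi^{-1}-\xi^TW'^{-1}\xi).$$

Using (B.10) and $(w-\mu)^T\xi\approx\psi\|\xi\|_2^2+(1-\psi)y$, relation (B.11) becomes

$$(w-\mu)^Tx+v(A_w-A_\mu)+\sigma\Big\{\frac{\psi\|\xi\|_2^2}{1-v}-(1-\psi)\zeta\Big\}\approx0.$$

Multiplying the first exact identity by $\psi\xi^T$ shows that the last term is $\approx A_\mu-\psi A_w$. Hence

$$(w-\mu)^Tx-(\psi-v)A_w+(1-v)A_\mu\approx0. \tag{B.12}$$

*Identifying the target.* Write $R_vGb=(\eta_1,\eta)$ and $\vartheta=x_1+v\eta_1$. The two block rows of $(W-z)R_vGb=\zeta Gb$ give

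$$\omega\eta_1+w^T\eta=\zeta\vartheta,\qquad\eta=R'x-\vartheta R'w/\omega.$$

By (B.10), it follows that $\mu^T\eta\approx A_\mu$ and $(1-v)\eta_1\approx x_1-A_w$. Also $a^T\Lambda Gb=ta^Tb=0$, so $(\psi-1)x_1\approx(w-\mu)^Tx$. The quantity in the lemma is $(\psi-v)\eta_1+\mu^T\eta-x_1$. By these three relations, $1-v$ times this quantity agrees, in the sense of $\approx$, with the left side of (B.12). ∎

We now remove the freezing. Put

$$\mathcal W=(\bar\Psi-v)R_v\bar G-\bar G,\qquad\varphi(v)=\frac y{1-v}\,\tau[(I+vR_v)\bar G].$$

The function $\varphi$ is bounded and analytic on and inside $\mathcal C$.

**Lemma B.3.** *With high probability, $\|\mathcal W+\varphi(v)I\|_\infty\le\delta^2(1+\|\bar G\|_\infty)$ for all $v\in\mathcal C$.*

*Proof.* Consider all tuples consisting of:

- a set of $2r+2$ indices;
- the corresponding columns of some $S\in\mathcal B$;
- a vector $u$ supported on those indices, with $F^TSu=0$ and $\|\Sigma^{*1/2}Su\|_2=1$;
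- a point $v\in\mathcal C$.

For each index set, the tuples form a bounded set of bounded dimension. So for any $C_3$, the collection contains a $p^{-C_3}$-net of polynomial size that depends only on $F$.

At a net point, let $\mathcal B'$ consist of the members of $\mathcal B$ with the given columns, and let $a=\Sigma^{*1/2}Su$. Then $\tilde F^Ta=0$, and $\Psi a=S^{*1/2}u$ is constant on $\mathcal B'$. By a union bound, Lemma B.2 holds with $\epsilon=c_1/4$ at all net points and for all $b=e_j-a_ja$.

This transfers to tuples formed from $\bar S$. Indeed, $\bar S-\Theta\succeq ct/p$ by (B.7). Replacing the chosen rows and columns of $\bar S$ by those of a nearest net point therefore preserves feasibility and increases the objective by at most $p^{C-C_3}$. The objective is $ct$-strongly convex, so the minimizer over $\mathcal B'$ is within $p^{C-C_3/2}$ of $\bar S$. For large $C_3$, both sides of Lemma B.2 change by at most $p^{-2}$.

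Since $\|b\|_1\le C$, we have $\|\bar Gb\|_2^2\le C\|\bar G\|_2\|\bar G\|_\infty$. We conclude the following. Whenever $u\neq0$ is $(2r+2)$-sparse and $F^T\bar Su=0$, the vector $a=\Sigma^{*1/2}\bar Su$ satisfies

$$\|a^T\mathcal W-c_aa^T\|_\infty\le\epsilon_1\|a\|_2,\qquad c_a=\frac{a^T\mathcal Wa}{\|a\|_2^2},\qquad\epsilon_1=C\delta^{9/4}(1+\|\bar G\|_\infty). \tag{B.13}$$

The map $u\mapsto a$ and its inverse are bounded in $\ell_1$, $\ell_2$ and $\ell_\infty$. Take two such vectors $u,u'$ of unit length that are $(r+1)$-sparse and have disjoint supports. Applying (B.13) to $u$, $u'$ and $u+u'$ gives $|c_a-c_{a'}|\le C\epsilon_1$. Every set of $r+1$ indices supports a nonzero solution of $F^T\bar Su=0$, so any two $(r+1)$-sparse solutions can be compared through a third. Thus one number $c_*$ can replace $c_a$ for all of them.

The extreme points of $\{u:F^T\bar Su=0,\ \|u\|_1\le1\}$ are $(r+1)$-sparse. By convexity,

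$$\|a^T(\mathcal W-c_*I)\|_\infty\le C\epsilon_1\|a\|_1\qquad\text{whenever }Pa=0.$$

Take $a=(I-P)e_i$. By (B.1), $\|a\|_1\le C\sqrt{\log p}$, and $|e_i^TP\mathcal We_j|\le C\|Pe_i\|_2\|\bar Ge_j\|_2\le C\epsilon_1$. Hence

$$\|\mathcal W-c_*(I-P)\|_\infty\le C\epsilon_1\sqrt{\log p}. \tag{B.14}$$

It remains to identify $c_*$. We have

$$\bar G(W-\bar\Psi)(I-P)=t(I-P),\qquad (W-v)R_v-I=-\frac y{1-v}(I+vR_v).$$

Since $P$ has rank at most $r$, these give $\tau(\mathcal W)=-\varphi(v)+O(\delta^5)$. Taking the normalized trace in (B.14) and using $\|P\|_\infty\le C\log p/p$ finishes the proof. ∎

### Step 4. Solving the equation

By (B.9), $\|(\bar\Psi-v)^{-1}\|_{\ell_\infty}\le C$ on $\mathcal C$. Lemma B.3 therefore gives, entrywise,

$$R_v\bar G=(\bar\Psi-v)^{-1}(\bar G-\varphi(v))+O\big(\delta^2(1+\|\bar G\|_\infty)\big). \tag{B.15}$$

Integrate over $\mathcal C$. The left side integrates to zero, so $\bar G$ equals $\varphi(\bar\Psi)$ up to an error of the same order. As $\varphi$ is bounded, this implies

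$$\|\bar G\|_\infty\le C,\qquad\|\bar G-\varphi(\bar\Psi)\|_\infty\le C\delta^2. \tag{B.16}$$

To identify $\varphi$, insert the normalized trace of (B.15) into its definition. With $\Delta_S=p^{-1/2}\|\Xi\|_F\le C\delta$, we obtain on $\mathcal C$

$$\varphi(v)\,\mathcal K(v)=m_1(v)+O(\delta^2+\Delta_S),$$

$$\mathcal K(v)=1-v+yv\,\tau[(\Psi_0-v)^{-1}],\qquad m_1(v)=y\,\tau[\bar\Psi(\bar\Psi-v)^{-1}\bar G].$$

By (A.1), $\mathcal K(g)=\mathcal K'(g)=0$. Expanding the resolvent about $g$ therefore gives

$$\mathcal K(v)=(v-g)^2m_0(v),\qquad m_0(v)=y\,\tau[\Psi_0\Gamma^{-2}(\Psi_0-v)^{-1}],\qquad y\,\tau(\Psi_0\Gamma^{-2})=1.$$

By (B.9), $|(\psi_0-v)m_0(v)-1|\le1/3$ on and outside $\mathcal C$. Thus $m_1/m_0$ is analytic outside $\mathcal C$, with limit $q=y\tau(\bar\Psi\bar G)=O(1)$ at infinity. Enlarging the contour to infinity gives, in $\|\cdot\|_{\ell_\infty}$,

$$(\bar\Psi-g)^2\varphi(\bar\Psi)=\frac1{2\pi i}\oint_{\mathcal C}(v-\bar\Psi)^{-1}\frac{m_1(v)}{m_0(v)}\,dv+O(\delta^2+\Delta_S)=qI+O(\delta^2+\Delta_S).$$

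Since $g\ge1-s$, the matrix $(\bar\Psi-g)^{-1}$ is bounded in that norm. Put $\bar T=\beta(g\bar S-S^*)=T+g\beta\Xi$. Then (B.8) and (B.16) give, entrywise,

$$\bar V=q\beta^2\,\bar T^{-1}S^*\bar T^{-1}+O(\delta^2+\Delta_S).$$

Taking normalized traces and using (B.6) shows that $q\beta^2=1+O(\delta^2+\Delta_S)$. Hence

$$\|\bar V-\bar T^{-1}S^*\bar T^{-1}\|_\infty\le C(\delta^2+\Delta_S),\qquad\|\bar V-V_0\|_\infty\le C\delta. \tag{B.17}$$

We have $V_0\succeq3/4$, and matrices in $\Omega$ have $k$-sparse rows. It follows that

$$\|\Delta\bar V^{1/2}\|_F^2\ge\tfrac12\|\Delta\|_F^2\qquad\text{for all }\Delta\in\Omega. \tag{B.18}$$

Write $\Xi=(\bar S-\Theta)-(L_0+Cp^{-1/3})+Cp^{-1/3}$. Each of the three matrices $A'$ on the right is positive semidefinite with bounded norm. By (B.5) and $\langle\bar V,\bar S-\Theta\rangle=tp$, each satisfies

$$\|A'\bar V^{1/2}\|_F^2\le\|A'\|_2\langle\bar V,A'\rangle\le C\kappa p.$$

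So (B.18) gives $\Delta_S\le C\delta^{10}$. Linearizing (B.17) now yields, entrywise,

$$\bar V-V_0=-g\beta\,(T^{-1}\Xi V_0+V_0\Xi T^{-1})+O(\delta^2).$$

The matrix in parentheses differs from $2\Xi$ by at most $O(c_0)\delta\le\delta$ in each entry. If $|\Xi_{ij}|=\delta$, we would therefore have $(\bar V-H)_{ij}\Xi_{ij}<0$, contradicting (B.4). So the box constraint is inactive. With high probability,

$$\mathcal P_\Omega\bar V=H,\qquad\langle\bar V,\bar S-\Theta\rangle=tp,\qquad\|\bar V-V_0\|_\infty\le C\delta,\qquad\|\bar S-S_0\|_\infty\le\delta. \tag{B.19}$$

### Step 5. Passing to the estimator

**Lemma B.4.** *There is $C_2\ge2$ with the following property. For any deterministic compact set $\mathcal V$ of correlation matrices, with high probability any two $V,V'\in\mathcal V$ that maximize $\langle\cdot,\Theta\rangle$ to within $p^{-C_2}$ satisfy $\|V-V'\|_\infty\le1/p$.*

*Proof.* Let $\Phi(\Theta)=\max_{\mathcal V}\langle V,\Theta\rangle$. For $i<j$, let $E_{ij}=e_ie_j^T+e_je_i^T$. For $\eta>0$, near-optimality gives

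$$2\eta|V_{ij}-V'_{ij}|\le D_{ij}+2p^{-C_2},\qquad D_{ij}=\Phi(\Theta+\eta E_{ij})+\Phi(\Theta-\eta E_{ij})-2\Phi(\Theta)\ge0.$$

Given $F$, the density $f$ of $\Theta$ is proportional to

$$\det(\Theta^{-1}-FF^T)^{(N-p-1)/2}\,e^{-N\operatorname{tr}(S^*\Theta^{-1})/2}\,(\det\Theta)^{-p-1},$$

and it vanishes continuously at the boundary of its support. Its logarithmic derivative along $E_{ij}$ is at most $Cp(1+\|\Theta^{-1}\|_2)^2(1+\|\Sigma_\varepsilon^{-1}\|_2)$ in absolute value. Hence $\int|\partial_{ij}f|\le p^{C'}$ for some $C'$.

First differences of $\Phi$ are bounded by $2\eta$, so

$$\mathsf ED_{ij}\le2\eta\int|f(\cdot-\eta E_{ij})-f|\le2\eta^2p^{C'}.$$

Take $\eta=p^{-C'-4}$ and $C_2=C'+6$, and apply Markov's inequality to $\sum_{i<j}D_{ij}$. ∎

Set $C_1=C_2+3$. For either loss, the gradient equation and $\Sigma_n\succeq c$ give $\|\hat S-\hat L-\Sigma_n^{-1}\|_F\le C\lambda p$. The same bound holds for the coercive D-trace problem without the constraint $S-L\succ0$, which shows that minimizers of (2.1) exist.

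Multiply $\hat S$ and $\hat L$ by $N/n=1+O(1/p)$, and put $\hat R=\hat S-\hat L$. Then $\|\hat R-\Theta\|_F\le C\lambda p$. We work on the event that Lemma B.4 holds for both

$$\mathcal V_1=\{V\succeq0:\ V_{ii}=1,\ |V_{ij}|\le\alpha\ (i\neq j)\},\qquad\mathcal V_2=\{V\succeq0:\mathcal P_\Omega V=H\}.$$

Suppose that one of these sets, $\mathcal V$, contains $\bar V$ and $\hat V$, and that

$$\langle V,\bar S\rangle\le\langle\bar V,\bar S\rangle,\qquad\langle V,\hat S\rangle\le\langle\hat V,\hat S\rangle\qquad\text{for all }V\in\mathcal V. \tag{B.20}$$

Then (B.19) and (2.3) give $\langle V,\Theta\rangle\le\langle\bar V,\Theta\rangle+tp$ and $\langle V,\hat R\rangle\le\langle\hat V,\hat R\rangle$ on $\mathcal V$. Both $\bar V$ and $\hat V$ are thus $p^{-C_2}$-maximizers, and

$$\|\hat V-V_0\|_\infty\le C\delta. \tag{B.21}$$

If in addition $\hat S\in\Omega$, we can compare the primal solutions. We have

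$$\langle\bar V,\hat L\rangle\le\langle\hat V-\bar V,\hat R\rangle\le tp+C\lambda p^2,\qquad\|\hat L\|_2\le\operatorname{tr}\hat S\le\langle\hat V,\hat R\rangle\le Cp.$$

Applying (B.18) to $\hat S-\bar S=\hat L-(\bar S-\Theta)+(\hat R-\Theta)$ gives $\|\hat S-\bar S\|_F\le C/p$. Hence

$$\|\hat S-S_0\|_\infty\le2\delta. \tag{B.22}$$

*Proof of (i).* Since $\liminf\nu>0$, (B.19) shows that $\bar V\in\mathcal V_1$ and $\operatorname{sign}(\bar S)=\operatorname{sign}(S^*)$. Together with (2.3), this verifies (B.20) for $\mathcal V_1$. By (B.21), $|\hat V_{ij}|<\alpha$ at every non-edge, so $\hat S\in\Omega$. Then (B.22) gives the signs on the edges and the error bound. Finally, $\hat L\succeq L_0-C\delta$. By (B.3) and Lemma B.1(a) and (c), the null space of $\hat L$ has dimension $O(\delta p)$.

*Proof of (ii).* Suppose that $\operatorname{sign}(\hat S)=\operatorname{sign}(S^*)$. Then $\hat S\in\Omega$ and $\hat V\in\mathcal V_2$, and (B.20) holds for $\mathcal V_2$ with equalities. Now (2.3), (B.21) and (B.22) imply $\nu\ge-C\delta$, which contradicts $\limsup\nu<0$. ∎
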